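\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{The Rate Loss Due to Finite Relay Memory in the Restricted Two-Way Relay Channel with a Deterministic Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the restricted two-way relay channel when the relay has only $b$ bits of memory. For any deterministic uplink and any memoryless downlink with finite alphabets, inner and outer bounds are derived which, up to $o(1/b)$, differ only in one variance term contributed by the uplink. The rate loss is always $O(1/b)$. The term vanishes for linear and for invertible uplinks, whose capacity regions are thus determined to within $o(1/b)$. For symmetric downlinks, under a uniqueness condition and a partial invertibility condition on the uplink, the term is shown to be unavoidable in the weighted sum rate. This gives the exact coefficient of $1/b$ for the binary multiplier uplink with a symmetric downlink.
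\end{abstract}

\section{Introduction}

In the two-way relay channel (TWRC), two users reach each other only through a relay. The channel is {\em restricted} if the users' inputs depend on their messages alone. Ong and Johnson~\cite{oj} proved that, for a deterministic uplink, the restricted capacity region is the intersection of an uplink region and a downlink region. Their relay need not decode, but it stores an uplink block whose length grows without bound. So does the relay in hash-and-forward~\cite{yk}. We ask how much the relay has to remember: what rates survive if it is a machine with $2^b$ states?

Limited relays have been studied for one-way traffic. Niesen et al.~\cite{nft} considered line networks whose relays process blocks of fixed length. Closest to our question are the works of Lun et al.~\cite{lun} and Vellambi et al.~\cite{vtf} on finite buffers and packet erasure links, where the throughput is obtained by counting packets in a queue. On a general channel there are no packets to count, and we know of no earlier result that gives the loss due to finite memory for arbitrary relay operations.

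We show that the queue reappears, with information densities in place of packets. Our results are as follows.
\begin{itemize}
\item[(i)] For every deterministic uplink and every downlink, the minimum of the uplink rate $H$ and the downlink rate $I$ in each direction is replaced, up to $o(1/b)$, by
\begin{equation}\label{eq:psi}
\Psi_b(H,I,v)\triangleq\frac{H+I}{2}-\frac{H-I}{2}\coth\frac{b(H-I)}{v}.
\end{equation}
In the outer bound, $v$ is the conditional information variance $V$ of the downlink. In the inner bound, $v=U+V$, where $U$ measures how the two inputs interact on the uplink. Both directions use the same $b$ bits in full. If the uplink is linear or invertible, then $U=0$ and the bounds meet.
\item[(ii)] Suppose that the downlink is symmetric, that the optimal user inputs are unique and have full support, and that each user sends, more than half of the time, a letter that makes the other's input recoverable. Then the inner bound gives the weighted sum capacity up to $o(1/b)$. A noiseless non-linear uplink can therefore cost memory just as noise does.
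\item[(iii)] If an optimal operating point has $H\neq I$ in both directions, the loss is exponentially small in $b$.
\end{itemize}
The case $H=I$ needs no tuning of the channel. It occurs where the boundaries of the uplink and downlink regions cross.

Several ingredients are borrowed. The variance $V$ comes from finite-blocklength theory~\cite{ppv}, and a variance of the form $U$ appears in the constant-composition inner bound of Scarlett et al.~\cite{smg} for the multiple-access channel. Expression \eqref{eq:psi} is the throughput of a Brownian queue~\cite{harrison}. Our relay is a random trellis code~\cite{forney}. Our converse uses cuts that move in time, as in~\cite{adt}, but chooses them after seeing the information densities. For (ii), we prove a conditional central limit theorem for two independent, nearly optimal codes. It uses Gaussian side information in the manner of~\cite{eldan,am}, and is related to the anti-concentration theorem of Chakrabarti and Regev~\cite{cr} for inner products.

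Results (i), (ii), and (iii) are proved in Sections~\ref{sec:bounds}, \ref{sec:exact}, and \ref{sec:simple} respectively.

\section{Channel Model}

Nodes 1 and 2 are the users, and node 0 is the relay. Node $i$ sends $X_i$ and receives $Y_i$. The uplink is $Y_0=f(X_1,X_2)$, and the downlink is a memoryless channel $p^*(y_1,y_2|x_0)$. All alphabets are finite, and $\log$ is to base 2. For $j\in\{1,2\}$, we write $j'=3-j$.

A code of length $n$ has (i) independent uniform messages $W_j\in\{1,\dotsc,2^{nR_j}\}$; (ii) user inputs $X_{j,t}=g_{j,t}(W_j)$; (iii) a relay
\[
S_t=\sigma_t(S_{t-1},Y_{0,t})\in\{1,\dotsc,2^b\},\qquad X_{0,t}=g_{0,t}(S_t),
\]
with $S_0$ fixed; and (iv) decoders that estimate $W_j$ from $(W_{j'},Y_{j'}^n)$. The symbol $X_{0,t}$ is sent one slot after $Y_{0,t}$ is received. The tables $\sigma_t$ and $g_{0,t}$ are arbitrary, so only the relay's knowledge of its past inputs is limited. Let $\mathcal{C}_b$ be the closure of the set of rate pairs attainable with vanishing average error probability as $n\to\infty$, with $b$ fixed.

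For an input distribution $p(x_0)p(x_1)p(x_2)$, define
\begin{gather*}
u^{(j)}=-\log p(Y_0|X_{j'}),\qquad d^{(j)}=\log\frac{p^*(Y_{j'}|X_0)}{p(Y_{j'})},\\
\gamma^{(j)}=u^{(j)}-\E[u^{(j)}|X_1]-\E[u^{(j)}|X_2]+\E u^{(j)},\\
H_j=\E u^{(j)},\quad I_j=\E d^{(j)},\quad U_j=\E(\gamma^{(j)})^2,\quad V_j=\E\operatorname{Var}(d^{(j)}|X_0).
\end{gather*}
The eight numbers $(H_j,I_j,U_j,V_j)_{j=1,2}$ are continuous in the input distribution. Let $\mathcal{K}\subset\mathbb{R}^8$ be the convex hull of the set of their values; it is compact. By~\cite{oj}, the capacity region $\mathcal{C}$ with unlimited memory consists of the non-negative pairs with $R_j\le\min\{H_j,I_j\}$, $j=1,2$, for some $\bs k\in\mathcal{K}$.

We extend \eqref{eq:psi} by continuity, so that $\Psi_b(H,H,v)=H-v/(2b)$ and $\Psi_b(H,I,0)=\min\{H,I\}$. For $\theta\in[0,1]$, let
\[
\kappa(\theta)\triangleq\inf_{x\in\mathbb{R}}\Big\{\frac x2(1+\coth x)-\theta x\Big\}.
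\]
This function is concave and continuous. It vanishes only at $0$ and $1$, and its maximum is $\kappa(\frac12)=\frac12$. Since $x\coth x$ is convex,
\begin{align}
\Lambda_b(\mu,v)&\triangleq\frac\mu2\Big(1+\coth\frac{b\mu}{v}\Big)=\max_{\theta\in[0,1]}\Big\{\theta\mu+\kappa(\theta)\frac vb\Big\},\label{eq:lambda}\\
\Psi_b(H,I,v)&=I-\Lambda_b(I-H,v)=H-\Lambda_b(H-I,v).\label{eq:dual}
\end{align}
By \eqref{eq:lambda}, $\Lambda_b$ is convex, homogeneous of degree one, and 1-Lipschitz in each of $\mu$ and $v/b$.

\section{Outer Bound and Inner Bound with Finite Memory}\label{sec:bounds}

\begin{theorem}\label{thm:bounds}
For any deterministic uplink and any downlink, there is a sequence $\epsilon_b=o(1/b)$ such that the following hold.
\begin{itemize}
\item[(i)] For each pair in $\mathcal{C}_b$, some $\bs k\in\mathcal{K}$ satisfies $R_j\le\Psi_b(H_j,I_j,V_j)+\epsilon_b$ for $j=1,2$.
\item[(ii)] For each $\bs k\in\mathcal{K}$, some pair in $\mathcal{C}_b$ satisfies $R_j\ge\Psi_b(H_j,I_j,U_j+V_j)-\epsilon_b$ for $j=1,2$.
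\end{itemize}
\end{theorem}

\begin{remark}
If $f$ is linear over a finite field, or is invertible (one-to-one in each argument when the other is fixed), then $u^{(j)}$ depends only on $X_j$. Hence $U_j=0$, and Theorem~\ref{thm:bounds} determines $\mathcal{C}_b$ to within $o(1/b)$ for every downlink.
\end{remark}

Fix weights $\lambda_1,\lambda_2>0$, and let $C_b$ and $C$ be the maxima of $\lambda_1R_1+\lambda_2R_2$ over $\mathcal{C}_b$ and $\mathcal{C}$. For $\bs\theta\in[0,1]^2$, put
\[
G(\bs\theta,\bs k)=\sum_j\lambda_j\big[\theta_jH_j+(1-\theta_j)I_j\big].
\]
Then $C=\max_{\bs k}\min_{\bs\theta}G=\min_{\bs\theta}\max_{\bs k}G$. Let $\mathcal{K}^*$ and $\Theta$ be the sets attaining the outer maximum and the outer minimum. Define
\[
\beta^+\triangleq\min_{\bs k\in\mathcal{K}^*}\max_{\bs\theta\in\Theta}\sum_j\lambda_j\kappa(\theta_j)(U_j+V_j),
\]
and define $\beta^-$ likewise with $U_j$ omitted.

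\begin{corollary}\label{cor:sum}
$\beta^--o(1)\le b(C-C_b)\le\beta^++o(1)$. In particular, the loss has exact order $1/b$ if, for some $j$, we have $V_j>0$ on $\mathcal{K}^*$ and $0<\theta_j<1$ for some $\bs\theta\in\Theta$.
\end{corollary}

\begin{IEEEproof}
Let $L^\pm(\bs\theta,\bs k)$ be the sums in $\beta^\pm$. The function $G-L^+/b$ is convex in $\bs\theta$ and linear in $\bs k$. By Theorem~\ref{thm:bounds}(ii) and the minimax theorem, $C_b\ge\min_{\bs\theta}\max_{\bs k}(G-L^+/b)-o(1/b)$. The minimizers $\bs\theta_b$ have their limit points in $\Theta$. Any $\bs k\in\mathcal{K}^*$ has $G(\bs\theta_b,\bs k)\ge C$, which gives the upper bound.

By Theorem~\ref{thm:bounds}(i), $C_b\le\min_{\bs\theta}(G-L^-/b)(\bs\theta,\bs k_b)+o(1/b)$ for some $\bs k_b$. Since $C_b\to C$, the limit points of $\bs k_b$ lie in $\mathcal{K}^*$. Any $\bs\theta\in\Theta$ has $G(\bs\theta,\bs k_b)\le C$, which gives the lower bound.
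\end{IEEEproof}

\subsection{Sums over Intervals}

For a finite real sequence $\bs x$ and an interval of indices $\mathcal{I}$, write $\bs x(\mathcal{I})=\sum_{t\in\mathcal{I}}x_t$. For $a>0$, let
\[
F_a(\bs x)\triangleq\max_{\mathcal{F}}\sum_{\mathcal{I}\in\mathcal{F}}\big(\bs x(\mathcal{I})-a\big),
\]
where $\mathcal{F}$ ranges over the families of disjoint intervals, including the empty family. This is the upward truncated variation~\cite{loch} of the partial sums. The following facts follow from the definition.
\begin{itemize}
\item[(F1)] $F_a$ is convex, non-decreasing in each entry, and 1-Lipschitz in the $\ell_1$ norm.
\item[(F2)] $F_{a+c}(\bs x+\bs y)\le F_a(\bs x)+F_c(\bs y)$.
\item[(F3)] For a concatenation $\bs{xy}$, we have $0\le F_a(\bs{xy})-F_a(\bs x)-F_a(\bs y)\le a$.
\item[(F4)] Replacing consecutive blocks of $\bs x$ by their sums does not increase $F_a$. It leaves $F_a$ unchanged if $\bs x$ is constant on each block.
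\end{itemize}
The next lemma is proved in Appendix~\ref{app:queue}.

\begin{lemma}\label{lem:queue}
There is a function $\varepsilon(\delta)$, tending to zero with $\delta$, with the following properties.
\begin{itemize}
\item[(a)] If $\xi_1,\xi_2,\dotsc$ are i.i.d.\ with mean $\mu$ and variance $v$, and $|\xi_k-\mu|\le\delta a$, then
\[
\Big|\lim_{J\to\infty}\tfrac1J\E F_a(\xi_1,\dotsc,\xi_J)-\Lambda_a(\mu,v)\Big|\le\varepsilon(\delta)\frac va.
\]
\item[(b)] If $\bs Z$ is standard Gaussian in $\mathbb{R}^J$ and $\sqrt v\le\delta a$, then for every $\bs\mu\in\mathbb{R}^J$,
\[
\E F_a(\bs\mu+\sqrt v\bs Z)\ge\Lambda_a\Big(\sum_k\mu_k,Jv\Big)-\varepsilon(\delta)\frac{Jv}{a}-2a.
\]
\end{itemize}
\end{lemma}

We also use the mean central limit theorem~\cite{goldstein}: a sum of independent zero-mean variables $\eta_t$ with total variance $v>0$ can be coupled to an $\mathcal{N}(0,v)$ variable with mean absolute difference at most $\sum_t\E|\eta_t|^3/v$.

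From here on we treat $j=1$. The same arguments apply to $j=2$, with the same code and the same $\bs k$.

\subsection{Proof of the Outer Bound}

\begin{lemma}\label{lem:cut}
Take any code and any positive $p(x_0)$. Let $p_t$ be the distribution of the uplink variables at time $t$, and put
\[
u_t=-\log p_t(Y_{0,t}|X_{2,t}),\qquad d_t=\log\frac{p^*(Y_{2,t}|X_{0,t})}{p(Y_{2,t})},\qquad\hat b=b+4\log b.
\]
Then $I(W_1;Y_2^n|W_2)\le\sum_t\E d_t-\E F_{\hat b}(\bs d-\bs u)+3n/b^2$.
\end{lemma}

\begin{IEEEproof}
The messages determine $X_0^n$, so the likelihood of $Y_2^n$ given both messages is $P=\prod_tp^*(Y_{2,t}|X_{0,t})$. For each family $\mathcal{F}$, define a distribution $P_{\mathcal{F}}$ of $Y_2^n$ given $W_2$ as follows. Outside the intervals, draw i.i.d.\ symbols from $p(y_2)$. In each interval, guess the relay's initial state uniformly, draw its inputs independently from $p_t(\cdot|X_{2,t})$, and run the relay and the downlink. Keeping only the event that all guesses are right,
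\[
P_{\mathcal{F}}(Y_2^n|W_2)\ge P\,2^{-\sum_td_t}\prod_{\mathcal{I}\in\mathcal{F}}2^{(\bs d-\bs u)(\mathcal{I})-b}.
\]
A family is determined by its sets of left and right endpoints. So the weights $b^{-4|\mathcal{F}|}(1+b^{-2})^{-2n}$ sum to at most one. Let $\tilde P$ be the corresponding weighted sum of the $P_{\mathcal{F}}$. Then $I(W_1;Y_2^n|W_2)\le\E\log(P/\tilde P)$, and we bound $\tilde P$ below by its largest term.
\end{IEEEproof}

Let $p(x_0)$ be the time average of the distributions of $X_{0,t}$, mixed with the uniform distribution with weight $b^{-2}$. Then $|d_t|\le L$ for some $L=O(\log b)$. Let $\bs k$ be the time average of the points given by $p(x_0)p_t(x_1)p_t(x_2)$, and let $m=\lceil b^{3/2}\rceil$.

Condition on the messages. Now $\bs u$ is constant and the $d_t$ are independent. Let $\mu$ and $\nu$ be the conditional mean and variance of $\sum_t(d_t-u_t)$. Cut the time axis greedily into $J$ blocks with variances in $[m,m+L^2]$, and attach the remainder, whose variance is less than $m$, to the last block. Thus $\nu(1-L^2/m)-m\le Jm\le\nu$.

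By the mean central limit theorem, the centered block sums can be coupled to i.i.d.\ $\mathcal{N}(0,m)$ variables with total mean error $O(JL+\sqrt m)$. Here $JL=o(\nu/b)$ and $\sqrt m=o(b)$. Hence (F4), (F1), and Lemma~\ref{lem:queue}(b) give
\[
\E[F_{\hat b}(\bs d-\bs u)|W_1,W_2]\ge\Lambda_b(\mu,\nu)-o(1)\frac\nu b-O(m),
\]
uniformly over codes and messages. (For $J=0$, use the lower bound $\max\{0,\mu-\hat b\}$.) Up to $O(nL^2/b^2)$, we have $\E\mu=n(I_1-H_1)$ and $\E\nu=nV_1$. Jensen's inequality, Lemma~\ref{lem:cut}, and \eqref{eq:dual} now yield
\[
\tfrac1nI(W_1;Y_2^n|W_2)\le\Psi_b(H_1,I_1,V_1)+o(1/b)+O(m/n).
\]
Fano's inequality and the compactness of $\mathcal{K}$ give Theorem~\ref{thm:bounds}(i). $\hfill\blacksquare$

\subsection{Proof of the Inner Bound}

Represent $\bs k$ by $p(q)p(x_0|q)p(x_1|q)p(x_2|q)$, where $Q$ takes at most nine values. Let $m=\lceil b^{3/2}\rceil$, and round these distributions to types and conditional types of length $m$. This changes $H_j$ and $I_j$ by $O((\log m)/m)$, and $U_j$ and $V_j$ by $o(1)$, uniformly in $\bs k$. Each of the four type classes has probability at least $1/A$ under its memoryless distribution, for some $A=m^{O(1)}$. Let $n$ be a multiple of $m$, and use the following scheme.
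\begin{itemize}
\item In each block of length $m$, the sequence $Q^m$ is uniform on its type class. Given $Q^m$, the users' inputs are independent and uniform on their conditional type classes. Different blocks are independent.
\item The relay's state holds a label of $b'=b-O(\log b)$ bits, its current letter $x_0$, and the counts of the pairs $(q,x_0)$ so far in the block.
\item Given $Q^n$, the table entries $\sigma_t(s,y_0)$ are drawn independently. The new label is uniform. Independently, the new letter is drawn at random from the letters that the conditional type still prescribes for $Q_t$, given the counts in $s$.
\end{itemize}
Let $\Omega$ consist of $Q^n$ and the tables. For each value of $\Omega$, a run of $n$ slots is one use of a two-way channel between the users. By Shannon's inner bound~\cite{shannon}, which uses restricted encoders, and time sharing, the rates $I(X_j^n;Y_{j'}^n|X_{j'}^n,\Omega)/n$, $j=1,2$, are achievable together.

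Define $u_t$ and $d_t$ from the rounded distributions, conditioned on $Q_t$. Both are $O(\log b)$. We have $I(X_1^n;Y_2^n|X_2^n,\Omega)=-\E\log\Upsilon$, where
\[
\Upsilon=\sum_{\tilde y^n}\Pr\{Y_0^n=\tilde y^n|X_2^n,Q^n\}\prod_t\frac{p^*(Y_{2,t}|\tilde x_t)}{p^*(Y_{2,t}|X_{0,t})}
\]
and $\tilde x^n$ is the relay's response to $\tilde y^n$. Let $\mathcal{T}$ consist of $Q^n$ and all actual inputs, states, and outputs. Given $\mathcal{T}$, the unused table entries retain their distribution.

Let $D$ be the set of times at which $\tilde y^n$ uses a table entry other than the actual one. We identify $D$ with its family of maximal intervals, and bound the contribution of each fixed $D$ to $\E[\Upsilon|\mathcal{T}]$.
\begin{itemize}
\item For $t\notin D$, we have $\tilde y_t=Y_{0,t}$ and $\tilde x_t=X_{0,t}$. The sequences $\tilde y^n$ that agree with $Y_0^n$ outside $D$ have total weight at most $A^{n/m}\prod_{t\notin D}2^{-u_t}$.
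\item An interval of $D$ starting at time $t$ starts from the actual state, and its letters are fresh draws without replacement. Let $\pi_t$ be the probability that memoryless letters, from time $t$ on, would complete the relay's current block to the prescribed type. The distribution of the letters in the interval is at most the memoryless one multiplied by $1/\pi_t$, and by $A$ for each further block entered.
\item An interval that ends before time $n$ must end with the actual label. This has probability $2^{-b'}$, independently of the letters.
\end{itemize}
Under memoryless letters, the $t$-th ratio in $\Upsilon$ has mean $2^{-d_t}$. Therefore
\begin{equation}\label{eq:ups}
\E[\Upsilon|\mathcal{T}]\le2^bA^{2n/m}\,2^{-\sum_tu_t}\sum_D\prod_{\mathcal{I}\in D}\frac{2^{(\bs u-\bs d)(\mathcal{I})-b'}}{\pi_{\min\mathcal{I}}}.
\end{equation}
Put $\delta=1/(Ab^2)$ and $b''=b'+2\log\delta=b-O(\log b)$. The sum over $D$ is at most $2^{F_{b''}(\bs u-\bs d)}\prod_t(1+\delta/\pi_t)(1+\delta)$. The probability of a prefix of the relay's block is at most $A\pi_t$ times its memoryless probability, so $\E[1/\pi_t]\le A$. By Jensen's inequality,
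\begin{equation}\label{eq:ach}
I(X_1^n;Y_2^n|X_2^n,\Omega)\ge nH_1-\E F_{b''}(\bs u-\bs d)-n\cdot o(1/b)-b.
\end{equation}

The blocks of $\bs u-\bs d$ are i.i.d., and each block sum has mean $m(H_1-I_1)$. For an $r\times r$ array and a uniform permutation, the sum of the selected entries has variance $(r-1)^{-1}$ times the sum of squares of the doubly centered array~\cite{hoeffding}. Applying this for each $q$, the uplink sum has variance $mU_1+O(1)$. The downlink sum is uncorrelated with it and has variance $mV_1$, because the relay's composition is fixed.

Let $c=b^{4/5}$, and call a block {\em bad} if one of its centered partial sums exceeds $c$ in absolute value. The distribution of a block is at most $A^4$ times the i.i.d.\ one. By Hoeffding's inequality, a block is thus bad with probability smaller than any power of $1/b$.

Write $\bs u-\bs d=\bs x+\bs y$, where $\bs x$ spreads each block sum evenly over its block. If $\bs y$ is set to zero on the bad blocks, all its interval sums are at most $4c$. Hence $\E F_{4c}(\bs y)=n\cdot o(1/b)$ by (F1). Next, clip the block sums to within $c$ of their mean. This has a negligible effect on their mean and variance and, by (F1), on $\E F$. By (F2), (F4), and Lemma~\ref{lem:queue}(a) with $a=b''-4c$,
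\[
\limsup_{n\to\infty}\tfrac1n\E F_{b''}(\bs u-\bs d)\le\Lambda_b(H_1-I_1,U_1+V_1)+o(1/b).
\]
With \eqref{eq:ach} and \eqref{eq:dual}, this gives Theorem~\ref{thm:bounds}(ii). $\hfill\blacksquare$

\section{The Exact Loss with a Non-Invertible Uplink}\label{sec:exact}

Constant composition removes the fluctuations of $\sum_tu_t$ that are due to one user alone. We now give conditions under which no pair of codebooks can do better.

Call the downlink {\em symmetric} if, for uniform $X_0$ and each $j$, the distribution of $d^{(j)}$ given $X_0=x_0$ does not depend on $x_0$. Erasure, modulo-additive, and noiseless links are examples. The uniform input then achieves the capacity of both links, and in this section $I_j$ and $V_j$ refer to it. Call a letter $x_2$ {\em revealing} if $f(\cdot,x_2)$ is one-to-one, and likewise for $x_1$.

\begin{theorem}\label{thm:exact}
Let the downlink be symmetric. Suppose that
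\begin{itemize}
\item[(A1)] among all mixtures of product distributions, $\sum_j\lambda_j\min\{H_j,I_j\}$ is maximized only by a single distribution $p(x_1)p(x_2)$, which has full support; and
\item[(A2)] under this distribution, each user sends a revealing letter with probability greater than $\frac12$.
\end{itemize}
Then $C_b=C-\beta^+/b+o(1/b)$, and $\beta^+=\max_{\bs\theta\in\Theta}\sum_j\lambda_j\kappa(\theta_j)(U_j+V_j)$ evaluated at this distribution.
\end{theorem}

\subsection{Fluctuations of Nearly Optimal Inputs}

The main step is the following lemma, proved in Appendix~\ref{app:clt}. Here $H_j$ and $U_j$ refer to $p(x_1)p(x_2)$, and $u_t$ is as in Lemma~\ref{lem:cut}. The inputs may have entropy rates well below those of $p(x_1)$ and $p(x_2)$.

\begin{lemma}\label{lem:clt}
Let $p(x_1)p(x_2)$ have full support and satisfy (A2). Fix $J$, and let $N=Jm\to\infty$. Let $X_1^N$ and $X_2^N$ be independent, and suppose that
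\begin{itemize}
\item[(a)] outside a set of $o(N)$ exceptional times, their marginals converge uniformly to $p(x_1)$ and $p(x_2)$; and
\item[(b)] $H(Y_0^N|X_{j'}^N)\ge NH_j-o(N)$ for $j=1,2$.
\end{itemize}
For large $N$, the vector of the sums of $u_t$ over the $J$ blocks of length $m$ can be written, on an enlarged probability space, as $\bs M+\sqrt{mU_1}\bs Z+\bs e$. Here $\bs Z$ is standard Gaussian and independent of $\bs M$, and $\E\|\bs e\|_1\le\sqrt m$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exact}}

First, $H_j\le I_j$. Indeed, suppose that $H_2>I_2$. Some distribution with constant $X_2$ maximizes $H(Y_0|X_2)$. Mixing in a little of it preserves optimality, contrary to (A1). The case $H_1>I_1$ is the same.

Fix a small $\delta>0$, and put $m=\lceil\delta^2b^2\rceil$, $J=\lceil\delta^{-3}\rceil$, and $N=Jm$. For each $b$, take a code for which the numbers $r_j=I(W_j;Y_{j'}^n|W_{j'})/n$ satisfy $\sum_j\lambda_jr_j\ge C_b-b^{-2}$. By concatenating independent copies, we may assume that it consists of whole segments of length $N$.

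Let $\bar H_j$ be the time average of $H(Y_{0,t}|X_{j',t})$. Then $r_j\le\min\{\bar H_j,I_j\}$, while $C_b\to C$ by Corollary~\ref{cor:sum}. By (A1) and compactness, the uniform mixture of the distributions $p_t(x_1)p_t(x_2)$ concentrates at $p(x_1)p(x_2)$, and $r_j\to H_j$. Also,
\[
nr_j\le\sum_{\text{segments}}H(Y_0^N|X_{j'}^N)\le n\bar H_j,
\]
where the second inequality holds segment by segment. By Markov's inequality, all but a fraction $o(1)$ of the segments satisfy (a) and (b) uniformly.

By symmetry of the downlink, the $d_t$ are i.i.d.\ and independent of the messages. Their block sums are within mean distance $O(1)$ of independent $\mathcal{N}(mI_1,mV_1)$ variables. On a segment satisfying (a) and (b), apply (F4), Lemma~\ref{lem:clt}, and (F1), and then Lemma~\ref{lem:queue}(b) conditionally on $\bs M$. By \eqref{eq:lambda}, for any $\theta_1\in[0,1]$ and large $b$,
\[
\E F_{\hat b}(\bs d-\bs u)\ge\theta_1\sum_t\E(d_t-u_t)+\frac Nb\big[\kappa(\theta_1)(U_1+V_1)-\varepsilon'(\delta)\big],
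\]
where $\varepsilon'(\delta)\to0$ as $\delta\to0$. We have used that the errors $\sqrt m$, $O(J)$, and $2\hat b$ are all $O(\delta N/b)$. On any other segment, $\E F_{\hat b}\ge\theta_1\sum_t\E(d_t-u_t)-\hat b$. Adding the segments by (F3) and using Lemma~\ref{lem:cut}, we obtain, in both directions,
\[
r_j\le\theta_j\bar H_j+(1-\theta_j)I_j-\frac{\kappa(\theta_j)(U_j+V_j)-\varepsilon'(\delta)-o(1)}{b}.
\]
For $\bs\theta\in\Theta$, the weighted sum of the first two terms is at most $C$. Letting $b\to\infty$ and then $\delta\to0$ shows that $\liminf b(C-C_b)$ is at least the maximum in the theorem. That maximum is at least $\beta^+$ by definition, and Corollary~\ref{cor:sum} gives $\limsup b(C-C_b)\le\beta^+$. $\hfill\blacksquare$

\subsection{The Multiplier Uplink}

Let $Y_0=X_1X_2$ with $X_1,X_2\in\{0,1\}$. With $a_j=\Pr\{X_j=1\}$ and the binary entropy function $h$,
\[
H_j=a_{j'}h(a_j),\qquad U_j=a_1(1-a_1)a_2(1-a_2)\log^2\frac{a_j}{1-a_j}.
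\]

\begin{corollary}
For the multiplier uplink, any symmetric downlink with $I_1,I_2>0$, and any positive weights, $C_b=C-\beta^+/b+o(1/b)$.
\end{corollary}

\begin{IEEEproof}
We first maximize $w_1H_1+w_2H_2$ for $w_1,w_2>0$. The best point on the boundary of $[0,1]^2$ is $(\frac12,1)$ or $(1,\frac12)$, and moving inward improves it because $h$ has infinite slope at 1. Put $z=\ln\frac a{1-a}$ and $g(z)=h(a)(\ln2)/a$. The stationarity conditions are $w_1z_1=w_2g(z_2)$ and $w_2z_2=w_1g(z_1)$. They force $a_1,a_2>\frac12$. They have only one solution, since $g'(z)=\frac{1-a}{a}\ln(1-a)\in(-1,0)$.

Let $\mathcal{R}$ be the convex hull of the uplink rectangles $[0,H_1]\times[0,H_2]$. If $(I_1,I_2)$ is interior to $\mathcal{R}$, then $\Theta=\{(0,0)\}$ and $\beta^+=0$, so Corollary~\ref{cor:sum} suffices. Otherwise, every optimal pair in $\mathcal{C}$ lies on the boundary of $\mathcal{R}$. Both of its rates are positive, again by the infinite slope. Since rate 1 in one direction forces rate 0 in the other, its supporting line has positive weights $w_1,w_2$. So every optimal pair is an extreme point of $\mathcal{R}$, and the convex set of optimal pairs is a single point. Any optimal mixture is concentrated on the maximizer of $w_1H_1+w_2H_2$. This proves (A1), and (A2) holds because the letter 1 is revealing.
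\end{IEEEproof}

For example, let both downlinks be binary erasure channels with capacity $\max_aah(a)\approx0.61695$, the maximum being at $a\approx0.7035$. For unit weights, $(\frac12,\frac12)\in\Theta$. The sum capacity is therefore $C-(U_1+V_1)/b+o(1/b)$, where $C\approx1.2339$, $U_1\approx0.0676$, and $V_1\approx0.2363$.

\section{A Simpler Scheme for Unequal Uplink and Downlink Rates}\label{sec:simple}

\begin{theorem}
If some $\bs k\in\mathcal{K}^*$ has $H_1\ne I_1$ and $H_2\ne I_2$, then $C-C_b=O(2^{-\rho b})$ for some $\rho>0$.
\end{theorem}

\begin{IEEEproof}
Drop the rounding, the type constraints, and the counters, and draw all letters memorylessly. Then \eqref{eq:ups} holds with $A=\pi_t=1$ and $b'=b-O(1)$.

Suppose that $H_1<I_1$, and choose $\rho\in(0,1]$ with $\E2^{\rho(u_t-d_t)}<1$. The sum in \eqref{eq:ups} is at most the product of $1+2^{(\bs u-\bs d)(\mathcal{I})-b'}$ over all intervals. Since $\ln(1+z)\le z^\rho/\rho$, its expected logarithm is $O(n2^{-\rho b})$. So the rate $H_1-O(2^{-\rho b})$ is achieved.

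If $H_1>I_1$, factor out $2^{-\sum_td_t}$ instead. Apply the same argument to $\bs d-\bs u$ and the complement of $D$, which has at most one more interval than $D$. This gives the rate $I_1-O(2^{-\rho b})$.
\end{IEEEproof}

\section{The Remaining Cases}

When $\beta^-<\beta^+$ and Theorem~\ref{thm:exact} does not apply, we have only bounded the coefficient of $1/b$. One obstacle is that the relay sees $Y_0^n$. On an asymmetric downlink, it might offset some of the uplink fluctuations by varying its own composition. Our converses also do not cover unrestricted users, who could react to the downlink noise.

\appendices

\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}

By scaling, let $a=1$. The case $v=0$ is immediate, so let $v>0$.

(a) Let $\zeta_0=0$, and let $\zeta_k$ be $\zeta_{k-1}+\xi_k$ clipped to $[0,1]$. Write $\zeta_k=\zeta_{k-1}+\xi_k+\ell_k-e_k$, where $\ell_k\ge0$ is the shortfall and $e_k\ge0$ is the overflow. The sum of $\xi_k$ over an interval is at most 1 plus the overflow in it. Equality holds for an interval running from the start of a busy period to its last overflow. Hence $F_1=\sum_ke_k$. By (F3), the long-run mean $\bar e$ of $e_k$ exists, and that of $\ell_k$ is $\bar\ell=\bar e-\mu$.

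Fix $x=\mu/v\ne0$, and let constants depend on $x$. Since $v\le\delta^2$, the variables $\xi_k$, $\ell_k$, and $e_k$ are $O(\delta)$. Taylor's theorem gives $\E\exp(-2x\xi_k)=1+O(\delta v)$. We average the identity
\[
\exp(-2x(\zeta_{k-1}+\xi_k))-\exp(-2x\zeta_k)=[\exp(2x\ell_k)-1]-\exp(-2x)[1-\exp(-2xe_k)]
\]
over $k$ and take expectations. The left side telescopes up to $O(\delta v)$, so
\[
(1+O(\delta))\bar\ell-(1+O(\delta))\exp(-2x)\bar e=O(\delta v).
\]
With $\bar e-\bar\ell=xv$, this gives $\bar e/v=\Lambda_1(x,1)+O(\delta)$.

For a fixed centered distribution, (F1) shows that $\bar e/v\ge0$ is non-decreasing in $x$ and $\bar e/v-x\ge0$ is non-increasing. Also, $\Lambda_1(x,1)-\max\{x,0\}\to0$ as $|x|\to\infty$. Convergence on finite grids therefore implies convergence uniformly in $x\in\mathbb{R}$.

(b) By (F3), a cyclic shift changes $F_1$ by at most 1, and it preserves the distribution of $\bs Z$. Averaging over the shifts and using convexity, we may replace each $\mu_k$ by $\sum_k\mu_k/J$ at a cost of 1. Clip $\sqrt vZ_k$ at $\pm\delta^{1/3}$. The mean absolute change is at most $\E|\sqrt vZ_k|^3/\delta^{2/3}\le2\delta^{1/3}v$, and the variance changes by a factor that tends to one as $\delta\to0$. Finally, (F3) gives $\E F_1(\xi_1,\dotsc,\xi_J)\ge J\bar e-1$ for i.i.d.\ entries, and we apply (a). $\hfill\blacksquare$

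\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

Write $p_i$ for $p(x_i)$. Let $\phi_i(x_i)$ list an orthonormal basis of the zero-mean functions in $L^2(p_i)$, and let $\bs a_i$ be the vector obtained by stacking $\phi_i(X_{i,1}),\dotsc,\phi_i(X_{i,N})$. Then $\gamma^{(1)}=\phi_1^{\mathsf T}\Gamma\phi_2$ for a matrix with $\|\Gamma\|_F^2=U_1$. Here $\|\cdot\|_F$ is the Frobenius norm; $\|\cdot\|_*$ will denote the trace norm.

Let $\mathcal{W}$ be the set of times at which $X_{2,t}$ is revealing. By (a) and (A2), for large $N$, each non-exceptional time is in $\mathcal{W}$ with probability at least some fixed $\rho>\frac12$. For any distribution $\mu$ on $\mathcal{X}_1^N$, define
\[
\Delta(\mu)=\sum_w\Pr\{\mathcal{W}=w\}\,D(\mu_w\|p_1^w),
\]
where $\mu_w$ is the marginal on $w$. By (a) and (b), the conditional divergence of $Y_0^N$ given $X_2^N$ from $\prod_tp(y_{0,t}|x_{2,t})$ is $o(N)$. Independence of the inputs and data processing give $\Delta=o(N)$ for the distribution of $X_1^N$. The same holds with the users exchanged.

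\subsection{Second Moments}

Let $\bs S=\E_\mu[\bs a_1\bs a_1^{\mathsf T}]$. We claim that, for each $\epsilon\in(0,1)$, all large $N$, and all $\mu$,
\begin{equation}\label{eq:white}
\Delta(\mu)\le\epsilon N\quad\Longrightarrow\quad\|\bs S-\bs I\|_*=O(\epsilon^{1/16}N).
\end{equation}
Put $\bs B=\bs S-\bs I$, and let $\bs B_w$ be its principal submatrix for the times in $w$. By Marton's inequality~\cite{marton}, $\mu_w$ and $p_1^w$ have a coupling with mean Hamming distance $O(\sqrt{ND(\mu_w\|p_1^w)})$. Changing $r$ letters changes $\bs a_1\bs a_1^{\mathsf T}$ by $O(\sqrt{Nr})$ in trace norm. Therefore $\E\|\bs B_{\mathcal{W}}\|_*=O(\epsilon^{1/4}N)$. The trace norm bounds the sum of the absolute diagonal entries, so also $|\tr\bs B|=O(\epsilon^{1/4}N)$.

Let $K=\epsilon^{-1/8}$, and obtain $\bs B'$ from $\bs B$ by setting the eigenvalues above $K$ to zero. Then $-\bs I\preceq\bs B'\preceq K\bs I$. Since $\tr\bs S=O(N)$, the matrix $\bs B-\bs B'\succeq0$ has rank $O(N/K)$. By Weyl's inequalities, the positive eigenvalues of $\bs B'_w$ sum to at most $\|\bs B_w\|_*$, and the absolute values of its negative eigenvalues sum to at most $\|\bs B_w\|_*+O(N/K)$. Hence
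\[
\E\|\bs B'_{\mathcal{W}}\|_F^2\le(K+1)\E\|\bs B_{\mathcal{W}}\|_*+O(N/K)=O(\epsilon^{1/8}N).
\]
Any two non-exceptional times both lie in $\mathcal{W}$ with probability at least $2\rho-1>0$. The exceptional rows and columns contribute $o(N)K^2$ to $\|\bs B'\|_F^2$. So $\|\bs B'\|_F^2=O(\epsilon^{1/8}N)$ and $\|\bs B'\|_*=O(\epsilon^{1/16}N)$. As $\bs B$ and $\bs B'$ have the same negative part, $\|\bs B\|_*\le\tr\bs B+2\|\bs B'\|_*$. This proves \eqref{eq:white}.

It follows that, uniformly over symmetric matrices $\bs P$ of bounded operator norm,
\begin{equation}\label{eq:quad}
(\bs a_2^{\mathsf T}\bs P\bs a_2-\tr\bs P)/N\to0\quad\text{in probability}.
\end{equation}
Suppose instead that, along a subsequence, the left side exceeds some $\eta>0$ with probability at least $\eta$. Conditioning $X_2^N$ on this event gives a distribution whose $\Delta$ is at most $(o(N)+1)/\eta$. By \eqref{eq:white} for user 2, the conditional mean of the left side tends to zero, a contradiction. Negative deviations are treated in the same way.

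\subsection{Side Information}

Let $T_0$ consist of the types of $X_1^N$ in the $J$ blocks and its letters at the exceptional times. Its alphabet has size $n_0=2^{o(N)}$. Let $\bs T=\tau\bs a_1+\sqrt\tau\bs G$, where $\bs G$ is an independent standard Gaussian vector. Let $\bs\Sigma=\bs\Sigma(T_0,\bs T)$ be the conditional covariance of $\bs a_1$ given $(T_0,\bs T)$. For any fixed vector $\bs c$,
\begin{equation}\label{eq:pin}
\bs c^{\mathsf T}\bs\Sigma\bs c\le\tau^{-1}\E[(\bs c^{\mathsf T}\bs G)^2|T_0,\bs T],\qquad\text{and so}\qquad\E\bs\Sigma\preceq\bs I/\tau.
\end{equation}
Fix a small $\tau_0>0$. The identity $\frac{d}{d\tau}\E\tr\bs\Sigma=-\E\tr\bs\Sigma^2$ for the Gaussian channel~\cite{pp} lets us choose $\tau\in[\tau_0,2\tau_0]$, depending on $N$, with
\begin{equation}\label{eq:tr2}
\E\tr\bs\Sigma^2=O(N/\tau_0).
\end{equation}

Let $\mu$ and $\mu^*$ be the prior and posterior distributions of $X_1^N$. For each $w$,
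\[
D(\mu^*_w\|p_1^w)\le D(\mu^*\|\mu)+\E_{\mu^*}\log^+(\mu_w/p_1^w).
\]
The last term, averaged over $w$, has mean at most $\Delta(\mu)+1=o(N)$. In nats, $D(\mu^*\|\mu)$ is the conditional mean of
\[
\frac\tau2\|\bs a_1\|^2+\sqrt\tau\,\bs G^{\mathsf T}\bs a_1+\ln n_0+\ln\frac{\varphi(\bs T)/n_0}{p(T_0,\bs T)},
\]
where $\varphi$ is the $\mathcal{N}(0,\tau\bs I)$ density. The first term is always $O(\tau_0N)$, and the second has mean absolute value $O(\sqrt N)$. The positive part of the last has mean at most one. Hence $\Delta(\mu^*)=O(\tau_0N)$ with probability tending to one. We apply \eqref{eq:white} to $\mu^*$, noting that $\|\E_{\mu^*}\bs a_1\|^2\le1+\|\bs S-\bs I\|_*$. This gives
\begin{equation}\label{eq:post}
\|\bs\Sigma-\bs I\|_*=O(\tau_0^{1/16}N)\quad\text{with probability tending to one}.
\end{equation}

\subsection{The Conditional Variance}

Let $\bs\xi\in\mathbb{R}^J$ be the vector of block sums of $\gamma^{(1)}(X_{1,t},X_{2,t})/\sqrt m$, and let $\mathcal{G}=(T_0,\bs T,X_2^N)$. Fix $\bs s\in\mathbb{R}^J$. Then $\bs s^{\mathsf T}\bs\xi=\bs c^{\mathsf T}\bs a_1$ with $\bs c=\bs D\bs a_2/\sqrt m$, where $\bs D$ is block diagonal with entry $s_k\Gamma$ at each time in block $k$. The vector $\bs c$ has bounded norm and is independent of $(X_1^N,\bs T)$.

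Write $\bs\Sigma=\bs\Sigma'+\bs\Sigma''$, where $\bs\Sigma''$ carries the eigenvalues above a constant $K$. By \eqref{eq:tr2}, $\E\tr\bs\Sigma''=O(N/(K\tau_0))$. Also, $0\preceq\E\bs\Sigma''\preceq\bs I/\tau_0$ by \eqref{eq:pin}, and $\|\E\bs a_2\bs a_2^{\mathsf T}-\bs I\|_*=o(N)$ by \eqref{eq:white}. Therefore
\[
\E\,\bs c^{\mathsf T}\bs\Sigma''\bs c=O(1/(K\tau_0))+o(1).
\]
Apply \eqref{eq:quad} to $\bs P=\bs D^{\mathsf T}\bs\Sigma'\bs D$, conditionally on $(T_0,\bs T)$, and then let $K\to\infty$. We obtain
\[
\bs c^{\mathsf T}\bs\Sigma\bs c-\tr(\bs D^{\mathsf T}\bs\Sigma\bs D)/m\to0\quad\text{in probability}.
\]
Now $\tr(\bs D^{\mathsf T}\bs D)/m=U_1\|\bs s\|^2$. By \eqref{eq:post}, for any $\eta>0$ and all sufficiently small $\tau_0$,
\[
\Xi(\bs T)\triangleq\max\big\{0,\ \big|\bs c^{\mathsf T}\bs\Sigma(T_0,\bs T)\bs c-U_1\|\bs s\|^2\big|-\eta\big\}\to0
\]
in probability as $N\to\infty$. The fourth moments are bounded by \eqref{eq:pin}, so the convergence also holds in $L^2$.

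\subsection{The Conditional Distribution}

Let $\psi(z)=\ln\E[\exp(z\bs c^{\mathsf T}\bs a_1)|\mathcal{G}]$. The posterior is proportional to the distribution given $T_0$ multiplied by $\exp(\bs T^{\mathsf T}\bs a_1-\tau\|\bs a_1\|^2/2)$. Exponential tilting is therefore the same as shifting $\bs T$, and
\[
\psi''(z)=\bs c^{\mathsf T}\bs\Sigma(T_0,\bs T+z\bs c)\bs c.
\]
Given both input sequences, the likelihood ratio of $\bs T+z\bs c$ to $\bs T$ has second moment $\exp(z^2\|\bs c\|^2/\tau)$, which is bounded in $N$. By the Cauchy--Schwarz inequality, $\E\,\Xi(\bs T+z\bs c)\to0$ uniformly in $z\in[0,1]$. Thus, with probability tending to one,
\[
\psi(1)-\psi'(0)=\int_0^1(1-z)\psi''(z)\,dz
\]
is within $\eta$ of $U_1\|\bs s\|^2/2$. The left side is the conditional cumulant generating function of $\bs\xi-\E[\bs\xi|\mathcal{G}]$ at $\bs s$.

Convergence of cumulant generating functions on $\mathbb{Q}^J$ to that of a Gaussian implies convergence everywhere, by convexity, and hence convergence in Wasserstein distance. So there are a finite set of vectors $\bs s$ and an $\eta>0$ for which the above approximation guarantees a coupling to $\mathcal{N}(0,U_1\bs I)$ with mean $\ell_1$ error at most $\frac12$. Choose $\tau_0$ accordingly, and couple conditionally on $\mathcal{G}$. The Gaussian vector is then independent of $\mathcal{G}$. By \eqref{eq:pin}, the event on which the approximation fails adds only $o(1)$ to the mean error.

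Finally, let $\bs M$ be the conditional mean, given $\mathcal{G}$, of the vector of block sums of $u_t$. The $k$-th block sum is the sum of $\sqrt m\xi_k$, a function of $\mathcal{G}$, and the terms $u_t-u^{(1)}(X_{1,t},X_{2,t})$ at non-exceptional times. By (a) and full support, these terms are uniformly $o(1)$. Given $X_2^N$, their sum is thus an affine function of $\bs a_1$ whose coefficient vector has norm $o(\sqrt N)$. By \eqref{eq:pin}, it differs from its conditional mean by $o(\sqrt N)$ in $L^2$. Hence $\E\|\bs e\|_1\le(\frac12+o(1))\sqrt m$. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{oj} L. Ong and S. J. Johnson, ``The capacity region of the restricted two-way relay channel with any deterministic uplink,'' {\em IEEE Commun. Lett.}, vol.~16, 2012; arXiv:1111.2102.
\bibitem{yk} E. Yilmaz and R. Knopp, ``Hash-and-forward relaying for two-way relay channel,'' arXiv:1102.3082, 2011.
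\bibitem{nft} U. Niesen, C. Fragouli, and D. Tuninetti, ``On capacity of line networks,'' {\em IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{lun} D. S. Lun, P. Pakzad, C. Fragouli, M. M\'edard, and R. Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in {\em Proc. WiOpt}, 2006.
\bibitem{vtf} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Throughput and latency in finite-buffer line networks,'' {\em IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' {\em IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{smg} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, ``Second-order rate region of constant-composition codes for the multiple-access channel,'' {\em IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{harrison} J. M. Harrison, {\em Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.
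\bibitem{forney} G. D. Forney, Jr., ``Convolutional codes II: Maximum-likelihood decoding,'' {\em Inf. Control}, vol.~25, 1974.
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' {\em IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' {\em Probab. Theory Related Fields}, vol.~176, 2020.
\bibitem{am} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' {\em IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{cr} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of gap-Hamming-distance,'' {\em SIAM J. Comput.}, vol.~41, 2012.
\bibitem{loch} R. M. {\L}ochowski, ``Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift---their characteristics and applications,'' {\em Stochastic Process. Appl.}, vol.~121, 2011.
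\bibitem{goldstein} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' {\em Ann. Probab.}, vol.~38, 2010.
\bibitem{shannon} C. E. Shannon, ``Two-way communication channels,'' in {\em Proc. 4th Berkeley Symp. Math. Stat. Probab.}, vol.~1, 1961, pp.~611--644.
\bibitem{hoeffding} W. Hoeffding, ``A combinatorial central limit theorem,'' {\em Ann. Math. Statist.}, vol.~22, 1951.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' {\em IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{pp} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' {\em IEEE Trans. Inf. Theory}, vol.~55, 2009.
\end{thebibliography}

\end{document}
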